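\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage[title]{appendix}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{notation}{Notation}

\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\Zi}{Z^{(i)}}
\newcommand{\lb}{\operatorname{lb}}
\newcommand{\cc}{\operatorname{cc}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{\Large\textbf{Concave Certificates by Minimality:\\ A Short Proof of the Majorant Bounds\\ on Distributionally Robust Risk}}
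\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The distributionally robust (DR) risk is the largest expected loss over a Wasserstein ball around the data. Chu (2026) bounded its excess over the empirical risk from below by least star-shaped majorants, and from above by a least concave majorant, of the growth rates of the loss. We give a half-page proof of this theorem for every exponent $p\in[1,\infty]$, every measurable cost and every measurable loss. The lower bound holds because the worst-case gain at one data point is itself a concave majorant of the rate, so it lies above the least one. No majorant has to be computed. The upper bound follows by integrating one supporting line. The argument also strengthens the lower bound and shows that, for finite $p$, the concave certificate is exact when all data points have the same rate.
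\end{abstract}

\section{Introduction}\label{sec:intro}

Let a model with parameter $\theta$ incur the loss $\bm{l}(z;\theta)$ at a data point $z$, and let $\hat{\cR}=\bE_{\bP_N}[\bm{l}(Z;\theta)]$ be its risk under an empirical distribution $\bP_N$. If the distribution may move by $\epsilon$ in the Wasserstein discrepancy $\cW_p$ (Definition~\ref{def:wass}), the risk can rise to
\begin{equation}\label{eq:risk}
\text{(DR risk)}\qquad \cR_p(\epsilon)=\sup\bigl\{\bE_{\bP}[\bm{l}(Z;\theta)] : \cW_p(\bP,\bP_N)\le\epsilon\bigr\}.
\end{equation}

\textbf{Certifying Robustness.} The gap $\cR_p(\epsilon)-\hat{\cR}$ is commonly bounded through a Lipschitz constant \citep{MK18} or approximated through gradients \citep{BDOW21}. The main theorem of \citet{Chu26} needs neither. It encloses the gap between two quantities $\lb_p(\epsilon)$ and $\cc_p(\epsilon)$ that depend only on how fast the loss can grow around each data point.

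\textbf{Existing Proofs.} The only proof of that theorem we know in the literature is the original one. It evaluates the star-shaped majorant by a formula, and then tunes a family of two-point perturbations until their gain matches the formula. Its upper bound rests on Jensen's inequality, and a separate lemma treats $p=\infty$. For finite $p$ one could also start from strong duality \citep{BM19,GK23}, which has a short proof due to \citet{ZYG22}.

Our ingredients have precedents. The comparison of the DR risk with an average of one-point problems is due to \citet[Theorem~3.1(a)]{CLT24}, and one-point value functions also underlie the budget decomposition of \citet{CFS26} for piecewise concave losses. Concavity of the worst-case loss in the transport budget is Lemma~1 of \citet{ZYG22}, whose Remark~3 bounds the gap using a concave modulus. We prove everything we use.

\textbf{Main Contributions.} After fixing notation in Section~\ref{sec:pre}, we do the following.
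\begin{itemize}
\item We reprove Chu's theorem in full (Theorem~\ref{thm:main}). The simplifying step is to use only the fact that the majorants are \emph{least}. This replaces both the formula and the construction that matches it. The one auxiliary fact is the supporting line of a concave function of one variable. Section~\ref{sec:compare} compares the proofs.
\item The same proof upgrades the star-shaped majorants in the lower bound to concave ones. Section~\ref{sec:exact} records when the certificates are exact. Nothing in that section is needed for Theorem~\ref{thm:main}.
\end{itemize}

\section{Preliminaries and Notations}\label{sec:pre}

We write $\bm{\chi}_{\{z\}}$ for the point mass at $z$, call a finite mixture of point masses \emph{finitely supported}, and set $0\cdot\infty=0$. A function $H\colon[0,\infty)\to[0,\infty]$ is \emph{concave} if
\[
H(\eta u+(1-\eta)v)\ge\eta H(u)+(1-\eta)H(v)\qquad(u,v\ge0,\ \eta\in[0,1]),
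\]
and \emph{star-shaped} if $H(\eta u)\ge\eta H(u)$ for all such $u$ and $\eta$. Taking $v=0$ shows that the first property implies the second.

\begin{definition}[least majorants]\label{def:maj}
For $f\colon[0,\infty)\to[0,\infty]$, let $\cC_f$ be the pointwise infimum of all concave $H\ge f$, and let $\cS_f$ be the pointwise infimum of all star-shaped $H\ge f$.
\end{definition}

Thus $f\le\cS_f\le\cC_f$, and $\cC_f$ is concave, being an infimum of concave functions. The next fact is classical \citep{Roc70}.

\begin{lemma}[supporting line]\label{lem:line}
If a concave $H\colon[0,\infty)\to[0,\infty]$ is finite at $r>0$, then there is $a\in[0,\infty)$ such that $H(u)\le H(r)+a(u-r)$ for all $u\ge0$.
\end{lemma}

\begin{proof}
For $0\le v<r<u$, concavity shows that $H(v)$ and $H(u)$ are finite and that $\frac{H(u)-H(r)}{u-r}\le\frac{H(r)-H(v)}{r-v}$. Take $a$ to be the supremum of the left side over $u>r$. The resulting line lies above $H\ge0$ on all of $[0,\infty)$, so $a\ge0$.
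\end{proof}

\citet{Chu26} uses real-valued $H$ in Definition~\ref{def:maj}. By Lemma~\ref{lem:line}, this gives the same value of $\cC_f(r)$ for $r>0$, with $\inf\emptyset=\infty$. About $\cS_f$ the proof of Theorem~\ref{thm:main} uses only $\cS_f\le\cC_f$, which holds under either convention.

\begin{definition}[Wasserstein discrepancy]\label{def:wass}
Let $\cZ$ be a measurable space, and let $d\colon\cZ\times\cZ\to[0,\infty]$ be measurable with $d(z,z)=0$. For $p\in[1,\infty]$, set
\[
\cW_p(\bP,\bQ)=\inf_{\pi\in\Pi(\bP,\bQ)}\norm{d}_{L^p(\pi)},
\]
where $\Pi(\bP,\bQ)$ consists of the probability measures on $\cZ\times\cZ$ with first marginal $\bP$ and second marginal $\bQ$.
\end{definition}

\begin{notation}\label{nota}
Fix $\cZ$, $d$ and $p$ as above, and a measurable loss $\bm{l}(\cdot;\theta)\colon\cZ\to\mathbb{R}$. The data are $\cZ_N=\{Z^{(1)},\dots,Z^{(N)}\}\subseteq\cZ$, and $\bP_N=\sum_{i=1}^N\mu_i\bm{\chi}_{\{\Zi\}}$ with $\mu_i\ge0$ and $\sum_i\mu_i=1$. The supremum in \eqref{eq:risk} runs over those $\bP$ for which the expectation exists in $[-\infty,\infty]$.
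\end{notation}

Like the original proof, we treat the sets $\{\Zi\}$ as measurable. Appendix~\ref{app:meas} shows that even this is unnecessary.

\section{Theoretical Analysis}\label{sec:theory}

Both certificates are built from the largest increase in loss available within a given cost of a data point.

\begin{definition}[rate functions]\label{def:rate}
Put $g(z',z)=\bm{l}(z';\theta)-\bm{l}(z;\theta)$. For $z\in\cZ_N$ and $t\ge0$, the \textbf{individual} and \textbf{maximal} rates are
\[
\Delta_\theta(z,t)=\sup\{g(z',z): d(z',z)\le t\}\in[0,\infty],\qquad \Delta_\theta^{\max}(t)=\max_i\Delta_\theta(\Zi,t).
\]
For $p<\infty$, write $f^{(i)}(u)=\Delta_\theta(\Zi,u^{1/p})$ and $f^{\max}(u)=\Delta^{\max}_\theta(u^{1/p})$.
\end{definition}

\begin{theorem}[Certificates from Least Majorants]\label{thm:main}
Under Notation~\ref{nota}, every $\epsilon>0$ satisfies
\begin{equation}\label{eq:main}
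\lb_p(\epsilon)\le\cR_p(\epsilon)-\hat{\cR}\le\cc_p(\epsilon),
\end{equation}
where
\begin{align*}
\lb_p(\epsilon)&=\sum_{i=1}^N\mu_i\,\cS_{f^{(i)}}(\epsilon^p), & \cc_p(\epsilon)&=\cC_{f^{\max}}(\epsilon^p)\qquad(p<\infty),\\
\lb_\infty(\epsilon)&=\sum_{i=1}^N\mu_i\,\Delta_\theta(\Zi,\epsilon), & \cc_\infty(\epsilon)&=\sum_{i=1}^N\mu_i\lim_{t\downarrow\epsilon}\Delta_\theta(\Zi,t).
\end{align*}
For $p<\infty$, the lower bound remains true with $\cC_{f^{(i)}}$ in place of $\cS_{f^{(i)}}$.
\end{theorem}

Inequality \eqref{eq:main} is Theorem~1 of \citet{Chu26}. The last sentence is a by-product of our proof.

\begin{proof}
Every $\pi\in\Pi(\bP,\bP_N)$ satisfies $\bE_{\bP}[\bm{l}(Z;\theta)]-\hat{\cR}=\int g\,\mathrm{d}\pi$.

\medskip\noindent\textbf{Lower Bound.} Allow the point $z'$ in the definition of the rate to be random:
\[
V_i(t)=\sup\bigl\{\bE_{\bQ}[g(Z,\Zi)] : \bQ\text{ finitely supported},\ \norm{d(\cdot,\Zi)}_{L^p(\bQ)}\le t\bigr\}.
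\]
If each $\bQ_i$ is feasible for $V_i(\epsilon)$, then $\pi=\sum_i\mu_i\,\bQ_i\otimes\bm{\chi}_{\{\Zi\}}$ has second marginal $\bP_N$ and $\norm{d}_{L^p(\pi)}\le\epsilon$. Hence $\cR_p(\epsilon)-\hat{\cR}\ge\sum_i\mu_iV_i(\epsilon)$.

Point masses give $V_i(t)\ge\Delta_\theta(\Zi,t)$, which settles $p=\infty$. For $p<\infty$, the function $u\mapsto V_i(u^{1/p})$ is concave, because mixing two distributions mixes their gains $\bE_{\bQ}[g(Z,\Zi)]$ and their costs $\bE_{\bQ}[d^p(Z,\Zi)]$ in the same proportions. It is thus a concave majorant of $f^{(i)}$ and lies above the least one:
\[
V_i(\epsilon)\ge\cC_{f^{(i)}}(\epsilon^p)\ge\cS_{f^{(i)}}(\epsilon^p).
\]

\noindent\textbf{Upper Bound.} We may assume $\cc_p(\epsilon)<\infty$. Let $\cW_p(\bP,\bP_N)\le\epsilon<t$, and choose $\pi\in\Pi(\bP,\bP_N)$ with $\norm{d}_{L^p(\pi)}\le t$. For $\pi$-almost every $(z',z)$ we have $z\in\cZ_N$ and $d(z',z)<\infty$, and
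\[
\begin{aligned}
g(z',z)&\le\Delta_\theta(z,t) &&\text{if }p=\infty,\\
g(z',z)&\le f^{\max}\bigl(d^p(z',z)\bigr)\le\cc_p(\epsilon)+a\bigl(d^p(z',z)-\epsilon^p\bigr) &&\text{if }p<\infty,
\end{aligned}
\]
where $a\ge0$ is the slope of a supporting line of $\cC_{f^{\max}}$ at $\epsilon^p$. Integration bounds $\bE_{\bP}[\bm{l}(Z;\theta)]-\hat{\cR}$ by $\sum_i\mu_i\Delta_\theta(\Zi,t)$ in the first case, and by $\cc_p(\epsilon)+a(t^p-\epsilon^p)$ in the second. Both tend to $\cc_p(\epsilon)$ as $t\downarrow\epsilon$.
\end{proof}

\subsection{Comparison with Existing Proofs}\label{sec:compare}

\begin{itemize}
\item[(a)] The lower bound of \citet[Appendix~A.1]{Chu26} needs the identity $\cS_f(r)=\sup_{u\ge r}rf(u)/u$ from Lemma~1 there. It reaches this expression through two auxiliary optimization problems, a substitution of radii for moved masses, and a choice of approximate maximizers with an error term. None of these steps occurs above. The functions $V_i$ also cover $p=\infty$, so no second construction is needed.
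\item[(b)] The upper bound has the same mechanism as the original, since a supporting line is the usual way to prove Jensen's inequality. Using the line directly replaces three steps: Jensen's inequality, monotonicity of $\cC_f$ (Lemma~8 there) and continuity of $\cC_f$. Our case $p=\infty$ condenses the upper half of Lemma~3 there. Some such convexity input is unavoidable. Take $\cZ=[0,\infty)$ with its usual distance, $\bP_N=\bm{\chi}_{\{0\}}$, $p=1$ and a non-decreasing concave loss. Then the upper bound \emph{is} Jensen's inequality for that loss.
\item[(c)] The duality proof of \citet{ZYG22} combines concavity in the budget, the Legendre biconjugation theorem and an interchange of supremum and expectation. To deduce \eqref{eq:main}, one must still compare the dual value with the majorants and treat $p=\infty$. We need neither biconjugation nor the interchange principle, and we use concavity only for finitely supported perturbations of one point.
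\end{itemize}

\subsection{Exactness of the Certificates}\label{sec:exact}

With concave majorants on both sides, the two bounds can meet. The same argument identifies $\cc_p$ as the best upper bound that does not depend on the weights.

\begin{corollary}[Exactness of $\cc_p$]\label{cor:exact}
Let $p<\infty$ and $\epsilon>0$.
\begin{itemize}
\item[\textup{(a)}] If $f^{(1)}=\dots=f^{(N)}$, in particular if $N=1$, then $\cR_p(\epsilon)-\hat{\cR}=\cc_p(\epsilon)$.
\item[\textup{(b)}] For fixed $\cZ_N$, the supremum of $\cR_p(\epsilon)-\hat{\cR}$ over all weights $(\mu_i)$ equals $\cc_p(\epsilon)$.
\end{itemize}
\end{corollary}

\begin{proof}
(a) The strengthened lower bound equals the upper bound.

(b) Let $V(u)$ be the supremum of $\int g\,\mathrm{d}\pi$ over finitely supported $\pi$ on $\cZ\times\cZ_N$ with $\int d^p\,\mathrm{d}\pi\le u$. Point masses give $V\ge f^{\max}$, and mixing shows that $V$ is concave. Hence $V(\epsilon^p)\ge\cc_p(\epsilon)$. The second marginal of each such $\pi$ is $\bP_N$ for some weights, so the supremum in (b) is at least $V(\epsilon^p)$. Theorem~\ref{thm:main} gives the reverse inequality.
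\end{proof}

\begin{example}[The lower bound improves strictly]
Let $\cZ=[0,\infty)$, $d(z',z)=|z'-z|$, $N=1$, $Z^{(1)}=0$ and $p=\epsilon=1$. Let the loss be $0$ at $0$ and $\max\{1,z\}$ for $z>0$. The rate $f^{(1)}$ equals the loss and is star-shaped, so $\lb_1(1)=1$. A line $au+b$ lies above $f^{(1)}$ exactly when $a\ge1$ and $b\ge1$. Lemma~\ref{lem:line} therefore gives $\cC_{f^{(1)}}(1)=2$, which is the true gap by Corollary~\ref{cor:exact}.
\end{example}

For $p=\infty$ it is the lower certificate that is exact. Identities of this kind are known under topological assumptions \citep{KL18,PJ22}, and for balls defined by a strict inequality \citep[Proposition~3]{ZYG22}. Appendix~\ref{app:inf} shows that finiteness of the sample is enough.

\begin{proposition}[Exactness of $\lb_\infty$]\label{prop:inf}
Under Notation~\ref{nota}, $\cR_\infty(\epsilon)-\hat{\cR}=\lb_\infty(\epsilon)$ for every $\epsilon>0$.
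\end{proposition}

\section{Conclusion}

The majorant bounds on the DR risk come from two elementary facts. Randomizing a perturbation turns the rate into a concave majorant of itself, and an affine bound on the rate survives integration. Neither fact requires regularity of the loss, the cost or the domain beyond measurability. Together they give Chu's theorem with a stronger lower bound.

\begin{appendices}

\section{Proof of Proposition~\ref{prop:inf}}\label{app:inf}

By Theorem~\ref{thm:main}, only the inequality $\le$ remains. Discard the points of weight zero and put $M_i=\bm{l}(\Zi;\theta)+\Delta_\theta(\Zi,\epsilon)$. We may assume that every $M_i$ is finite. Fix $\bP$ with $\cW_\infty(\bP,\bP_N)\le\epsilon$. Since $N$ is finite, the measurable sets
\[
A_t=\bigcup_{i=1}^N\{z':\epsilon<d(z',\Zi)\le t\}
\]
decrease to $\emptyset$ as $t\downarrow\epsilon$. For $t>\epsilon$, choose $\pi\in\Pi(\bP,\bP_N)$ with $d\le t$ almost surely. For $\pi$-almost every pair $(z',\Zi)$, either $z'\in A_t$ or $d(z',\Zi)\le\epsilon$, and in the latter case $\bm{l}(z';\theta)\le M_i$. Hence, for every real $s$,
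\[
\bP\bigl(\bm{l}(Z;\theta)>s\bigr)\le\sum_{i:\,M_i>s}\mu_i+\bP(A_t).
\]
Letting $t\downarrow\epsilon$ removes the last term. The loss under $\bP$ is thus stochastically dominated by the law $\sum_i\mu_i\bm{\chi}_{\{M_i\}}$, so $\bE_{\bP}[\bm{l}(Z;\theta)]\le\sum_i\mu_iM_i=\hat{\cR}+\lb_\infty(\epsilon)$. \qed

\section{Technical Lemma on Measurability}\label{app:meas}

Measurability of the sets $\{\Zi\}$ was used only to say that $z\in\cZ_N$ for $\pi$-almost every $(z',z)$. The following lemma replaces that statement on an arbitrary measurable space. One reads ``for $\pi$-almost every $(z',z)$'' as ``for $z=\Zi$ with $\mu_i>0$ and $\bQ_i$-almost every $z'$'', and the proofs are otherwise unchanged.

\begin{lemma}
Every $\pi\in\Pi(\bP,\bP_N)$ equals $\sum_{i:\,\mu_i>0}\mu_i\,\bQ_i\otimes\bm{\chi}_{\{\Zi\}}$ for some probability measures $\bQ_i$.
\end{lemma}

\begin{proof}
For each pair of data points that some measurable set separates, choose one such set. These sets generate a finite measurable partition of $\cZ$. If $\mu_i>0$ and $\Zi$ lies in the cell $D$, put $\bQ_i(A)=\pi(A\times D)/\bP_N(D)$. A measurable set $B$ contains all or none of the data points in $D$, so $D\setminus B$ or $D\cap B$, respectively, is $\bP_N$-null. Therefore
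\[
\pi\bigl(A\times(B\cap D)\bigr)=\sum_{i:\,\Zi\in D,\ \mu_i>0}\mu_i\,\bQ_i(A)\,\bm{\chi}_{\{\Zi\}}(B),
\]
where both sides vanish if $\bP_N(D)=0$. Summing over the cells shows that the two measures agree on rectangles, and hence are equal.
\end{proof}

\end{appendices}

\end{document}
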